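# The Exact Price of Singularity in Batch Reinforcement Learning with the Laplacian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With continuous actions, every deterministic policy is singular with respect to data that have a density. We ask whether all such policies are equally hard to learn. For the Laplacian kernel, with which Chen, Qi and Wan implement their algorithm STEEL, they are not. Draw two independent points from the graph of a policy, and let $\Delta$ be the volume of the axis-parallel box they span. In an infinite-horizon Markov decision process, the squared minimax error of evaluating the policy from $n$ transitions is $n^{-1/2}\Pr(\Delta\le n^{-1/2})$, up to logarithms. For real-analytic policies we also determine the logarithms, for both evaluation and regret. The exponents are a real log canonical threshold and its multiplicity, and for linear policies they are given by the ranks of submatrices. One pessimistic algorithm attains the optimal regret against all these policies simultaneously.

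## 1 Introduction

We consider batch reinforcement learning (RL) with continuous states and actions, where the distribution induced by a target policy need not be absolutely continuous with respect to the data. Chen, Qi and Wan (2023) split that distribution into an absolutely continuous part and a singular part. Their regret bound depends on the singular part through its mass and its maximum mean discrepancy (MMD) from the data.

These two quantities barely distinguish one deterministic policy from another. If the data have a density, the singular mass is always one, and the MMD is bounded. This raises a question: *which singular policies are actually hard, and by how much?*

We answer it for the kernel $k(z,z')=\exp(-\|z-z'\|_1)$ used in their experiments. Let $Z,\tilde Z\in\mathbb R^d$ be independent copies of $(S,\pi(S))$, with $S$ uniform, and put
$$
\Phi_\pi(\epsilon)=\Pr\Big(\prod_{i=1}^d|Z_i-\tilde Z_i|\le\epsilon\Big),\qquad \rho_t(\pi)^2=t^{-1/2}\,\Phi_\pi(t^{-1/2}).\tag{1}
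$$
For every measurable policy, the minimax error of off-policy evaluation (OPE) is $\rho_n(\pi)$ up to logarithms. For analytic policies there are numbers $\tau\in[0,1)$ and $m\ge1$ such that, up to constants,
$$
\text{OPE error}\asymp n^{-\frac{1+\tau}4}(\log n)^{\frac{m-1}2},\qquad
\text{regret}\asymp\Big(\frac{\log n}{n}\Big)^{\frac{1+\tau}4}(\log n)^{\frac{m-1}2}.
$$
Here regret is measured against the best translate of the policy.

One consequence is that personalization makes a policy easier to learn. A constant price can be evaluated at rate $n^{-1/4}$. A price that depends linearly on five features can be evaluated at rate $n^{-11/24}$. Neither rate can be improved.

The guarantee for STEEL is at best $n^{-1/4}$, and it needs a source condition. With only membership in the reproducing kernel Hilbert space (RKHS), which is our setting, it does not tend to zero. The closest sharp result is due to Mou et al. (2023), who characterize OPE in contextual bandits by a variational quantity. We evaluate that quantity for every deterministic policy, and show that it governs both evaluation and regret in the infinite-horizon problem.

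Section 2 fixes notation and Section 3 gives an example. Section 4 describes the algorithm, Section 5 states the results, and Section 6 concludes. The appendix discusses earlier work and contains the proofs.

## 2 Preliminaries and Notations

Let $\mathcal S=[0,1]^{d_S}$, $\mathcal A=[0,1]^{d_A}$, $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+d_A$. The Markov decision process (MDP) has transition kernel $P$, rewards in $[-1,1]$ with mean function $r$, discount $\gamma\in[0,1)$, and known initial law $\nu$.

A policy is a Borel map $\pi:\mathcal S\to\mathcal A$. Its graph is $\Gamma_\pi$, and $\lambda_\pi$ is the law of $(S,\pi(S))$ for uniform $S$. We write $q_h^\pi$ for the law of $(S_h,A_h)$ under $\pi$, and $Q^\pi$ for the $Q$-function. The policy value is
$$
\mathcal V(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{h\ge0}\gamma^hR_h=(1-\gamma)\int Q^\pi\,dq_0^\pi .
$$
The data are $n$ independent transitions $(Z_i,R_i,S_i')$, where $Z_i=(S_i,A_i)$ has an unknown law $\mu$.

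The RKHS $\mathcal H$ of $k$ on $\mathbb R^d$ has norm
$$
\|f\|_{\mathcal H}^2=2^{-d}\sum_{X\subseteq[d]}\|\partial_Xf\|_2^2=(4\pi)^{-d}\int|\hat f|^2w,\qquad w(\zeta)=\prod_{i=1}^d(1+\zeta_i^2).
$$
Here $\partial_X$ differentiates once in each coordinate of $X$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R^d)$. For a function on $\mathcal Z$, we use the least $\mathcal H$-norm of an extension. The reproducing property gives
$$
\|f\|_\infty\le\|f\|_{\mathcal H},\qquad|f(z)-f(z')|\le\|f\|_{\mathcal H}\sqrt{2\|z-z'\|_1}.\tag{2}
$$
For a finite signed measure $\sigma$, write $\sigma f=\int f\,d\sigma$ and $\|\sigma\|_k=\sup_{\|f\|_{\mathcal H}\le1}\sigma f$. Thus $\|\sigma-\sigma'\|_k$ is the MMD. The symbols $\lesssim$ and $\asymp$ hide constants.

Fix a known $L\ge2^d$.

**Assumption 1.** We have $\|r\|_{\mathcal H}\le L$, and $\|PV\|_{\mathcal H}\le L\|V\|_\infty$ for every bounded Borel function $V$ on $\mathcal S$.

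This is a standard form of Bellman completeness for kernel models. It implies $\|Q^\pi\|_{\mathcal H}\le L/(1-\gamma)$ for every $\pi$.

## 3 An Illustrative Example: A Linear Policy in a Contextual Bandit

This section is informal. Take $\gamma=0$, $d_S=d_A=1$, uniform data, and $\pi(s)=\beta s+b$.

A Fourier component of $r$ at frequency $\zeta$ can be estimated at squared cost $1/n$, or ignored at squared cost $1/w(\zeta)$. The value of $\pi$ depends mainly on frequencies near the line $\{(-\beta\eta,\eta)\}$. This suggests a squared error of
$$
\int\frac{d\eta}{n+(1+\beta^2\eta^2)(1+\eta^2)}\asymp\min\{n^{-1/2},\ |\beta|^{-1/2}n^{-3/4}\}.
$$
Formula (1) gives the same answer, since the product there equals $|\beta|(S-\tilde S)^2$.

The explanation is geometric. A perturbation of the reward concentrated near a horizontal line is rough in one coordinate. One concentrated near a slanted line is rough in both, and the norm of $\mathcal H$ multiplies the two costs. Less can therefore be hidden from the data near a slanted line.

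## 4 Policy Learning in Batch RL

### 4.1 Off-policy Evaluation by Sequential Balancing

We approximate the target distribution at each step by a weighted sample, trading the size of the weights against the MMD of the remainder. This decomposition takes the place of the Lebesgue decomposition.

Let $H=\lceil(\log n)/(1-\gamma)\rceil$. Take disjoint folds $I_0,\dots,I_{H-1}$ of the data, with sizes $n_h=\lfloor n/(2(h+1)^2)\rfloor$. Fix $\Lambda\ge1$ and a policy $\pi$, and write $Z_i'=(S_i',\pi(S_i'))$. Starting from $\hat q_0=q_0^\pi$, define
$$
e_h^2=\min_{u\in\mathbb R^{I_h}}\Big\{\Big\|\hat q_h-\sum_{i\in I_h}u_i\delta_{Z_i}\Big\|_k^2+\Lambda\sum_{i\in I_h}u_i^2\Big\},\qquad
\hat q_{h+1}=\sum_{i\in I_h}u_i\delta_{Z_i'},\tag{3}
$$
where the second formula uses the minimizing weights. Each step solves one linear system. The estimate and its width are
$$
\hat{\mathcal V}(\pi)=(1-\gamma)\sum_{h<H}\gamma^h\sum_{i\in I_h}u_iR_i,\qquad
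\hat W(\pi)=(L+1)\sum_{h<H}\gamma^he_h+L\gamma^H\|\hat q_H\|_k .
$$

**Lemma 1.** *Under Assumption 1, for every $\pi$ and every $\mu$,*
$$
\Pr\big(|\hat{\mathcal V}(\pi)-\mathcal V(\pi)|>\hat W(\pi)\big)\le2He^{-\Lambda/2},\qquad \mathbb E|\hat{\mathcal V}(\pi)-\mathcal V(\pi)|\le\mathbb E\hat W(\pi).
$$

To evaluate a single policy we take $\Lambda=1$.

### 4.2 Policy Optimization

Let $\Pi_n$ be a smallest $n^{-2}$-net of the policy class $\Pi$ in the supremum norm. Take $\Lambda=2\log(2nH|\Pi_n|)$ and output
$$
\hat\pi\in\arg\max_{\pi\in\Pi_n}\{\hat{\mathcal V}(\pi)-\hat W(\pi)\}.\tag{4}
$$
The algorithm uses neither the behavior policy nor the exponents $\tau,m$.

## 5 Theoretical Results

### 5.1 Technical Assumptions

**Assumption 2.** The laws $\nu$ and $P(\cdot\mid z)$, for $z\in\mathcal Z$, have densities bounded by $L$.

**Assumption 3.** For each $\epsilon\le1$, the class $\Pi$ has an $\epsilon$-net of size at most $(2/\epsilon)^v$.

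Let $\mathfrak M$ be the set of MDPs that satisfy Assumptions 1 and 2, for the given $\nu$ and $\gamma$.

Fix $c_0>0$. We say that $\mu$ *surrounds* $\pi$ if $\mu$ dominates $c_0$ times Lebesgue measure on the points of $\mathcal Z$ within distance $c_0$ of $\Gamma_\pi$. This allows $\mu(\Gamma_\pi)=0$, and we require it only of the policy being evaluated or competed with. Some condition of this kind is necessary, because $\mathcal H$ contains all smooth bump functions.

### 5.2 Regret Bounds

Put $\ell_n=(\log n)^{(d-1)/2}$.

**Theorem 1 (Arbitrary policies).** *Under Assumptions 1–3, suppose that $\mu$ surrounds $\pi$. For all sufficiently large $n$:*

*(a) $\ \mathbb E|\hat{\mathcal V}(\pi)-\mathcal V(\pi)|\lesssim(1-\gamma)^{-2}\,\ell_n\,\rho_n(\pi)$.*

*(b) If $\pi\in\Pi$, then $\ \mathbb E[\mathcal V(\pi)-\mathcal V(\hat\pi)]_+\lesssim(1-\gamma)^{-2}\,\ell_n\,\rho_{n/\log n}(\pi)$.*

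*Conversely, let $\nu$ be uniform and let $\mu$ have density at most $C_0$. For all sufficiently large $n$:*

*(c) Every estimator $\tilde{\mathcal V}$ satisfies $\ \sup_{\mathfrak M}\mathbb E|\tilde{\mathcal V}-\mathcal V(\pi)|\gtrsim\rho_n(\pi)/\ell_n$.*

*(d) Suppose $\pi$ is Lipschitz and $\pi+b$ is a policy for every $b$ in an open ball $D$. Then every learner $\tilde\pi$, whether or not it takes values in $\Pi$, satisfies*
$$
\sup_{\mathfrak M}\ \sup_{b\in D}\ \mathbb E[\mathcal V(\pi+b)-\mathcal V(\tilde\pi)]_+\gtrsim\rho_{n/\log n}(\pi)/\ell_n .
$$
*The implied constants depend only on $d,L,v,c_0,C_0$. In (a)–(c), the threshold on $n$ does not depend on $\pi$.*

Since $\rho_t(\pi+b)=\rho_t(\pi)$, parts (b) and (d) match whenever $\Pi$ contains the translates and $\mu$ surrounds them.

To remove the logarithmic gap, we use a known consequence of resolution of singularities (Watanabe, 2009; Lin et al., 2014). Let $F\not\equiv0$ be real analytic near a compact cube, with a zero in the cube. Then the integral of $|F|^x$ over the cube continues meromorphically in $x$. Its largest pole $-\tau$ is a negative rational number. If $m$ is the order of this pole, then
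$$
\operatorname{vol}\{|F|\le\epsilon\}\asymp\epsilon^\tau\big(\log(1/\epsilon)\big)^{m-1}\qquad(\epsilon\to0).\tag{5}
$$
The numbers $\tau$ and $m$ are the *real log canonical threshold* of $F$ and its *multiplicity*.

**Theorem 2 (Analytic policies).** *Let $\pi$ be real analytic near $\mathcal S$, with no constant coordinate. Let $(\tau,m)$ be the threshold and multiplicity, on $\mathcal S^2$, of*
$$
F(s,\tilde s)=\prod_{i=1}^{d_S}(s_i-\tilde s_i)\prod_{l=1}^{d_A}\big(\pi_l(s)-\pi_l(\tilde s)\big).
$$
*Then $0<\tau\le d_S/d$. All four parts of Theorem 1 hold with $\ell_n$ replaced by $1$ and $\rho_t(\pi)$ replaced by*
$$
t^{-(1+\tau)/4}(\log t)^{(m-1)/2}.\tag{6}
$$
*The constants may now depend on $\pi$, but they are the same for all its translates.*

For linear policies the exponents are explicit. Let $\pi(s)=Bs+b$. For $X\subseteq[d]$, let $\operatorname{rk}(X)$ be the rank of the rows of $\binom{I}{B}$ indexed by $X$. Equivalently, it is the dimension of the projection of $\Gamma_\pi$ onto the coordinates in $X$.

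**Theorem 3 (Linear policies).** *For any policy $\pi(s)=Bs+b$, including one with constant coordinates, all four parts of Theorem 1 hold as in Theorem 2, with*
$$
\tau=\min_{\emptyset\ne X\subseteq[d]}\frac{\operatorname{rk}(X)}{|X|}.
$$
*Here $m$ is the largest length of a chain $X_1\subsetneq\dots\subsetneq X_m$ of sets attaining the minimum.*

The table gives examples, up to rescaling of the actions.

| Policy | $\tau$ | $m$ | Minimax OPE error |
|---|---|---|---|
| Constant | $0$ | $d_A$ | $n^{-1/4}(\log n)^{(d_A-1)/2}$ |
| $a=s$, with $d_S=d_A$ | $1/2$ | $d_A$ | $n^{-3/8}(\log n)^{(d_A-1)/2}$ |
| One action, $p$ nonzero slopes | $p/(p+1)$ | $1$ | $n^{-(2p+1)/(4p+4)}$ |
| All minors of $B$ nonzero | $d_S/d$ | $1$ | $n^{-1/2+d_A/(4d)}$ |
| Scalar $a=s^2$ | $1/2$ | $1$ | $n^{-3/8}$ |
| Scalar $a=s^3$ | $1/2$ | $2$ | $n^{-3/8}(\log n)^{1/2}$ |
| Scalar $a=s^p$, $p\ge4$ | $2/(p+1)$ | $1$ | $n^{-(p+3)/(4p+4)}$ |

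For the last three rows, assume $\tilde s\le s$ by symmetry and put $\tilde s=s(1-y)$. Then $|F|\asymp s^{p+1}y^2$, and the volume element is $s\,ds\,dy$.

**Remark 1.** The simulations of Chen, Qi and Wan use a random $4\times5$ matrix, for which the exponent $(1+\tau)/4$ is almost surely $7/18$. Their pricing policy has five nonzero slopes, which gives $11/24$.

Their bound has exponent $(2c-1)/(4c+2)$ under a source condition of order $c\in(1/2,3/2]$, and our model corresponds to $c=1/2$. The two sets of assumptions are not nested. We drop the source condition, but we use local coverage, bounded densities, and completeness for all bounded functions.

**Remark 2.** The rates cannot be obtained from an $L^2$ bound on the Bellman error alone. The regression rate in $\mathcal H$ is $n^{-1/3}$ up to logarithms (Y. Lin, 2000). By Lemma 4 with $t=n^{2/3}$, a residual of that size and of bounded $\mathcal H$-norm can have $\lambda_\pi$-mean of order at least $n^{-(1+\tau)/6}$.

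**Remark 3.** The proofs of Theorem 1(a) and (b) use Assumption 2 only through $q_h^\pi\le L\lambda_\pi$. They remain valid if the uniform state law, in both (1) and Assumption 2, is replaced by any probability measure on $\mathcal S$. Singular state distributions are therefore allowed in these upper bounds.

## 6 Conclusion

For the Laplacian kernel, the cost of a singular policy is set by how often two points of its graph span a box of small volume. This gives exact minimax rates for linear policies and for analytic policies with no constant coordinate, and pessimistic balancing adapts to them.

We have not optimized the dependence on $1-\gamma$, and we make no claim that the search in (4) is computationally efficient. For merely measurable policies, a logarithmic gap remains.

## Appendix A. Relation to Existing Work

Kallus and Zhou (2018) and Kallus and Uehara (2020) evaluate deterministic policies by smoothing the action. With two derivatives in a scalar action, they obtain error $n^{-2/5}$ whatever the policy. Kim and Wang (2026) give sharp rates for evaluating and choosing a constant treatment in Sobolev classes. Haußmann et al. (2026) analyze fitted Q-iteration under a smoothed coverage condition.

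The quantity $\omega_t$ below is a modulus of continuity in the sense of Donoho (1994). Mou et al. (2023) showed that such a modulus characterizes bandit OPE in an RKHS. For Sobolev classes, they express it in terms of the target policy and evaluate its worst case.

Weights that trade MMD against variance are due to Kallus (2018) and Hirshberg et al. (2019). Comparing them with population weights, as in the first step of Lemma 3, is an argument from that literature. Wang et al. (2023) use balancing in RL, and the recursion (3) is a weight form of fitted Q-evaluation (compare Duan and Wang, 2020). The pessimistic selection rule follows Jin et al. (2021) and Xie et al. (2021).

Our frequency decomposition is the usual hyperbolic cross (Dũng et al., 2018). Traces of mixed-smoothness functions on oblique planes in $\mathbb R^3$ were studied by Vybíral and Sickel (2007). The rank formula for the threshold of a hyperplane arrangement is known: see Mustață (2006), and Kosta and Windisch (2024) for the real case with multiplicities. We give a direct count that also covers zero rows.

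To our knowledge, the characterization (1), the resulting exact rates, and their adaptive attainment in batch RL are new.

## Appendix B. Proof of Regret

Let $\mathcal B_t=\{f\in\mathcal H:t\|f\|_2^2+\|f\|_{\mathcal H}^2\le1\}$, and define
$$
\omega_t(\pi)=\sup_{f\in\mathcal B_t}\lambda_\pi f,\qquad \Omega_t(\pi)=\sup_{f\in\mathcal B_t}\lambda_\pi|f|.
$$
We use three elementary facts. Both quantities are invariant under translation of $\pi$. Both change by at most a constant factor when $t$ does. Finally, $\Omega_t\ge\omega_t\gtrsim t^{-1/2}$ for $t\ge1$, as one sees by scaling a bump equal to one on $\mathcal Z$.

**Proposition 1.** *Theorem 1 holds with $\ell_n\rho_t$ replaced by $\Omega_t$ in (a) and (b), and with $\rho_t/\ell_n$ replaced by $\omega_t$ in (c) and (d). Here $t=n$ or $t=n/\log n$, as appropriate.*

**Proof.** (a) Combine Lemmas 1 and 3 with $\Lambda=1$.

(b) Choose $\pi'\in\Pi_n$ within $n^{-2}$ of $\pi$. For large $n$, $\mu$ surrounds $\pi'$ with constant $c_0/2$. The performance difference identity and (2) give
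$$
|\mathcal V(\pi)-\mathcal V(\pi')|\le\sup_s|Q^\pi(s,\pi(s))-Q^\pi(s,\pi'(s))|\lesssim\frac1{(1-\gamma)n}.
$$
By (2) we also have $\Omega_t(\pi')\le\Omega_t(\pi)+\sqrt{2d}/n$.

By Lemma 1, with probability at least $1-1/n$ we have $|\hat{\mathcal V}-\mathcal V|\le\hat W$ throughout $\Pi_n$. On this event,
$$
\mathcal V(\hat\pi)\ge\hat{\mathcal V}(\hat\pi)-\hat W(\hat\pi)\ge\hat{\mathcal V}(\pi')-\hat W(\pi')\ge\mathcal V(\pi')-2\hat W(\pi').
$$
Off the event, the loss is at most $2$. Now apply Lemma 3 to $\pi'$, noting that $\Lambda\asymp\log n$.

(c) Choose $f\in\mathcal B_t$ with $\lambda_\pi f=\omega_t(\pi)$, and let $c\le1$ be a small constant. For $b\in\mathbb R^{d_A}$, let $M_b$ be the MDP with uniform next states and, independently of them, rewards in $\{-1,1\}$ with mean $cf(s,a-b)$. Let $M_*$ be the same MDP with mean reward zero.

All these MDPs lie in $\mathfrak M$, because the constant $1$ on $\mathcal Z$ has norm $(3/2)^{d/2}\le L$. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence, the laws of the data satisfy
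$$
\mathrm{KL}(M_b\,\|\,M_*)\le nC_0c^2\|f\|_2^2\le C_0c^2n/t.\tag{7}
$$
Take $t=n$. The values of $\pi$ in $M_0$ and $M_*$ differ by $c\,\omega_n(\pi)$, and (7) is at most $1/2$ for small $c$. Le Cam's two-point inequality proves the claim.

(d) Use the same MDPs with $t=n/\log n$, and let $\mathcal V_b$ denote the value in $M_b$. Then $\mathcal V_b(\pi+b)=c\,\omega_t$. For any policy $\pi'$, Jensen's inequality gives
$$
\int_D\mathcal V_b(\pi')^2\,db\le c^2\int_{\mathcal S}\int_{\mathbb R^{d_A}} f(s,\pi'(s)-b)^2\,db\,ds\le c^2/t .
$$
Let $b$ be uniform on $D$, and let $E$ be the event $\{\mathcal V_b(\tilde\pi)>c\,\omega_t/2\}$. If the data come from $M_*$, they are independent of $b$. Markov's inequality then bounds the probability $p_*$ of $E$ by $4/(|D|\,t\,\omega_t^2)$.

Because $\pi$ is Lipschitz, the product in (1) is at most a constant times $\|S-\tilde S\|^d$. Hence
$$
\Phi_\pi(\epsilon)\gtrsim\epsilon^{d_S/d}.\tag{8}
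$$
Lemma 4(i) and (iii) give $t\omega_t^2\gtrsim t^{d_A/(2d)}(\log t)^{1-d}$. Therefore $p_*\le n^{-d_A/(3d)}$ for large $n$.

Let $p$ be the probability of $E$ when the data come from $M_b$. The data-processing inequality and (7) give
$$
p\log(1/p_*)\le C_0c^2\log n+\log2 .
$$
For small $c$, this forces $p\le1/2$. The expected positive part of the loss, averaged over $b$, is then at least $c\,\omega_t/4$. ∎

It remains to compute $\omega_t$ and $\Omega_t$. For $\mathbf j\in\{0,1,\dots\}^d$, write $|\mathbf j|=\sum_ij_i$ and put
$$
p_{\mathbf j}=\Pr\big(|Z_i-\tilde Z_i|\le2^{-j_i}\text{ for all }i\in[d]\big),\qquad G_J=\sum_{|\mathbf j|=J}p_{\mathbf j},
$$
where $Z,\tilde Z$ are as in (1).

**Proof of Theorem 1.** Apply Lemma 4(i) and (iii). For the upper bounds, take the least $J$ with $2^{-J}\le t^{-1/2}$. For the lower bounds, take the largest $J$ with $2^{-J-d}\ge t^{-1/2}$. In both cases $4^J\asymp t$, so
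$$
(\log t)^{1-d}\rho_t^2\lesssim\omega_t^2\le\Omega_t^2\lesssim(\log t)^{d-1}\rho_t^2 .
$$
Proposition 1 completes the proof. ∎

**Proof of Theorem 2.** No factor of $F$ vanishes identically, so $F\not\equiv0$. Also, $F$ vanishes on the diagonal. Thus (5) describes $\Phi_\pi$, and (8) gives $\tau\le d_S/d<1$. Since $\tau>0$, the first and last inequalities of Lemma 4(iii) yield
$$
G_J\asymp2^{-\tau J}(J+1)^{m-1}.\tag{9}
$$
Now apply Lemma 4(ii) and Proposition 1. ∎

**Proof of Theorem 3.** Taking $X=[d]$ shows that $\tau\le d_S/d<1$. It therefore suffices to prove (9).

Let $g_1,\dots,g_d$ be the rows of $\binom IB$, so that $Z_i-\tilde Z_i=g_i(S-\tilde S)$. Given $\mathbf j$, scan the rows in order of decreasing $j_i$, and keep each row that is independent of those already kept. This produces a basis $K$ with
$$
\sum_{i\in K}j_i=\phi(\mathbf j):=\sum_{x=0}^\infty\operatorname{rk}\{i:j_i>x\}.
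$$
The density of $S-\tilde S$ is bounded, so the constraints indexed by $K$ give $p_{\mathbf j}\lesssim2^{-\phi(\mathbf j)}$.

Every other row $g_i$ is a combination of basis rows $g_l$ with $j_l\ge j_i$. Hence, for a small $c=c(B)$, the constraints $|g_l(S-\tilde S)|\le c2^{-j_l}$ for $l\in K$ imply all $d$ constraints. The density of $S-\tilde S$ is bounded below near zero, so $p_{\mathbf j}\asymp2^{-\phi(\mathbf j)}$.

Each $\mathbf j$ can be written uniquely as $\sum_la_l\mathbf 1_{X_l}$, where the $X_l$ form a strictly increasing chain of nonempty sets and the $a_l$ are positive integers. Then
$$
|\mathbf j|=\sum_la_l|X_l|,\qquad\phi(\mathbf j)-\tau|\mathbf j|=\sum_la_l\big(\operatorname{rk}(X_l)-\tau|X_l|\big).
$$
Call $X$ *tight* if $\operatorname{rk}(X)=\tau|X|$. Fix a chain, and sum $2^{\tau J-\phi(\mathbf j)}$ over its indices with $|\mathbf j|=J$. The coefficients of non-tight sets contribute convergent geometric series. Given those coefficients, the remaining ones, at most $m$ in number, satisfy one linear equation and have at most $(J+1)^{m-1}$ choices. There are finitely many chains, so the upper bound in (9) follows.

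For the lower bound, take a chain of $m$ tight sets. For large $J$, there are $\gtrsim J^{m-1}$ choices of coefficients with $J-d<\sum_la_l|X_l|\le J$. Add the deficit to $j_1$. This increases $\phi$ by at most $d$, and it is at most $d$-to-one. This proves (9). ∎

## Appendix C. Supporting Lemmas

**Proof of Lemma 1.** Write $Q=Q^\pi$ and $\xi_i=R_i+\gamma Q(Z_i')-Q(Z_i)$. Let
$$
\sigma_h=\sum_{i\in I_h}u_i\delta_{Z_i}-\hat q_h ,
$$
so that $\|\sigma_h\|_k\le e_h$. By the definition of $\hat q_{h+1}$,
$$
\sum_{i\in I_h}u_iR_i=\sum_{i\in I_h}u_i\xi_i+\sigma_hQ+\hat q_hQ-\gamma\hat q_{h+1}Q .
$$
Multiplying by $(1-\gamma)\gamma^h$ and summing gives
$$
\hat{\mathcal V}(\pi)-\mathcal V(\pi)=(1-\gamma)\Big\{\sum_{h<H}\gamma^h\Big(\sum_{i\in I_h}u_i\xi_i+\sigma_hQ\Big)-\gamma^H\hat q_HQ\Big\}.
$$
Assumption 1 gives $(1-\gamma)|\sigma_hQ|\le Le_h$ and $(1-\gamma)|\hat q_HQ|\le L\|\hat q_H\|_k$.

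Condition on the earlier folds and on $(Z_i)_{i\in I_h}$. The weights of fold $h$ are then fixed, with $\sum u_i^2\le e_h^2/\Lambda$. The variables $(1-\gamma)\xi_i$ are independent and centered, and each lies in an interval of length $2$. Hence $(1-\gamma)|\sum u_i\xi_i|$ has conditional mean at most $e_h$. By Hoeffding's inequality, it exceeds $e_h$ with probability at most $2e^{-\Lambda/2}$. Both claims follow. ∎

**Lemma 2.** *Suppose $\mu$ surrounds $\pi$. For every $f\in\mathcal H$ there is $\tilde f\in\mathcal H$, equal to $f$ on $\Gamma_\pi$, with*
$$
\|\tilde f\|_2\lesssim\|f\|_{L^2(\mu)},\qquad\|\tilde f\|_{\mathcal H}\lesssim\|f\|_{\mathcal H}.
$$
*The constants depend only on $c_0$ and $d$.*

**Proof.** Mollify the indicator of the $c_0/2$-neighborhood of $\Gamma_\pi$. This gives a smooth function $\chi$, with values in $[0,1]$, that equals one on $\Gamma_\pi$ and vanishes outside the $c_0$-neighborhood. Its derivatives are bounded in terms of $c_0$ and $d$.

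Restrict $\chi f$ to $\mathcal Z$, and extend it to $[-1,2]^d$ by even reflection in each coordinate. Multiply by a fixed smooth cutoff that equals one on $\mathcal Z$ and is supported in $(-1,2)^d$. Call the result $\tilde f$.

Even reflection preserves weak derivatives of order at most one in each variable, up to sign. The Leibniz rule therefore gives the bound on $\|\tilde f\|_{\mathcal H}$. Finally,
$$
\|\tilde f\|_2^2\le3^d\int_{\mathcal Z}\chi^2f^2\le3^dc_0^{-1}\|f\|_{L^2(\mu)}^2 .\qquad∎
$$

**Lemma 3.** *Under Assumptions 1 and 2, suppose $\mu$ surrounds $\pi$ and $1\le\Lambda\le\sqrt n$. For $n\ge n_0(d,L,c_0,\gamma)$,*
$$
\mathbb E\hat W(\pi)\lesssim(1-\gamma)^{-2}\,\Omega_{n/\Lambda}(\pi).
$$

**Proof.** Put $t=n/\Lambda$. Give $\mathcal H$ the Hilbert norm $(t\|f\|_{L^2(\mu)}^2+\|f\|_{\mathcal H}^2)^{1/2}$, and let $\|\cdot\|_*$ be the dual norm. Lemma 2 and $q_h^\pi\le L\lambda_\pi$ give
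$$
M:=\sup_h\|q_h^\pi\|_*\lesssim\Omega_t(\pi).
$$
Let $\epsilon=\sup_{z\in\Gamma_\pi}\|\delta_z\|_*$. By Lemma 2, Fourier inversion and Cauchy–Schwarz,
$$
\epsilon^2\lesssim\int\frac1{t+w}\le t^{-1/3}\int w^{-2/3}\lesssim t^{-1/3}.
$$
Write $a_h=(\mathbb E\|\hat q_h\|_*^2)^{1/2}$ and $\bar e_h=(\mathbb Ee_h^2)^{1/2}$.

*Step 1: the cost of one fold.* Condition on the earlier folds, and let $g$ be the Riesz representer of $\hat q_h$. Thus
$$
\hat q_hf=t\int gf\,d\mu+\langle g,f\rangle_{\mathcal H},\qquad\|\hat q_h\|_*^2=t\|g\|_{L^2(\mu)}^2+\|g\|_{\mathcal H}^2 .
$$
Try the weights $u_i=tg(Z_i)/n_h$ in (3). The mean of $\hat q_h-\sum u_i\delta_{Z_i}$ has $\|\cdot\|_k$-norm $\|g\|_{\mathcal H}$. Its variance in that norm is at most $\mathbb E\sum u_i^2=t^2\|g\|_{L^2(\mu)}^2/n_h$. The conditional mean of $e_h^2$ is therefore at most
$$
\|g\|_{\mathcal H}^2+\frac{(1+\Lambda)t}{n_h}\,t\|g\|_{L^2(\mu)}^2\le8(h+1)^2\|\hat q_h\|_*^2 ,
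$$
where we used $n_h\ge n/(4(h+1)^2)$ for large $n$. Hence $\bar e_h\le3(h+1)a_h$.

*Step 2: propagation.* Let $P^\pi$ be the Markov kernel from $Z$ to $(S',\pi(S'))$. Telescoping gives
$$
\hat q_h-q_h^\pi=\sum_{l<h}\Big\{\sum_{i\in I_l}u_i\big(\delta_{Z_i'}-\delta_{Z_i}P^\pi\big)(P^\pi)^{h-1-l}+\sigma_l(P^\pi)^{h-l}\Big\}.
$$
Every probability measure on $\Gamma_\pi$ has $\|\cdot\|_*$-norm at most $\epsilon$. Given the earlier folds and $(Z_i)_{i\in I_l}$, the first term in braces is a sum of independent centered vectors in a Hilbert space. Its conditional second moment is at most $\epsilon^2\sum u_i^2\le\epsilon^2e_l^2$.

For the second term, take $f$ of unit norm, so that $|f|\le\epsilon$ on $\Gamma_\pi$. Then $(P^\pi)^{h-l}f=PV$ for some $V$ with $\|V\|_\infty\le\epsilon$. By Assumption 1, the second term has norm at most $L\epsilon e_l$. Consequently, for $h\le H$,
$$
a_h\le M+(L+1)\epsilon\sum_{l<h}\bar e_l\le M+3(L+1)\epsilon H^2\max_{l<h}a_l .
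$$
Since $\epsilon H^2\to0$, induction gives $a_h\le2M$ for all $h\le H$ when $n$ is large.

*Step 3: summation.* We have $\|\cdot\|_k\le\sqrt{1+t}\,\|\cdot\|_*$ and $\gamma^H\le1/n$. Hence
$$
\mathbb E\hat W(\pi)\lesssim M\sum_h(h+1)\gamma^h+M\lesssim(1-\gamma)^{-2}M.\qquad∎
$$

**Lemma 4.** *For every policy $\pi$, the following hold.*

*(i) For $t=4^J$, with constants depending only on $d$,*
$$
(J+1)^{1-d}\,2^{-J}G_J\lesssim\omega_t^2\le\Omega_t^2\lesssim2^{-J}G_J .
$$

*(ii) If (9) holds with $\tau<1$ and $m\ge1$, then both $\omega_t$ and $\Omega_t$ are of order (6) for $t\ge2$.*

*(iii) We have $\Phi_\pi(2^{-J-d})\le G_J\le(J+1)^{d-1}\Phi_\pi(2^{-J})$. If $\Phi_\pi(0)=0$, then also*
$$
G_J\le\sum_{l\ge J}(l-J+1)^{d-1}\Phi_\pi(2^{-l}).
$$

**Proof.** Write $\lambda=\lambda_\pi$. By Fourier duality,
$$
\omega_t^2\asymp\int\frac{|\hat\lambda|^2}{t+w},\qquad\Omega_t^2\asymp\sup_{|\psi|\le1}\int\frac{|\widehat{\psi\lambda}|^2}{t+w},\tag{10}
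$$
where $\psi$ ranges over real Borel functions. Let $\mathcal R_{\mathbf j}=\prod_i[-2^{j_i},2^{j_i}]$. We first show that
$$
\sup_{|\psi|\le1}\int_{\mathcal R_{\mathbf j}}|\widehat{\psi\lambda}|^2\lesssim2^{|\mathbf j|}p_{\mathbf j}\lesssim\int_{\mathcal R_{\mathbf j}}|\hat\lambda|^2.\tag{11}
$$
The tent function $T(x)=\prod_i(1-2^{j_i}|x_i|)_+$ has a nonnegative Fourier transform, which is $\gtrsim2^{-|\mathbf j|}$ on $\mathcal R_{\mathbf j}$. Hence
$$
\int_{\mathcal R_{\mathbf j}}|\widehat{\psi\lambda}|^2\lesssim2^{|\mathbf j|}\,\mathbb E\big[T(Z-\tilde Z)\psi(Z)\psi(\tilde Z)\big]\le2^{|\mathbf j|}p_{\mathbf j}.
$$
Conversely, $\prod_i(1-2^{-j_i}|\zeta_i|)_+$ is at most the indicator of $\mathcal R_{\mathbf j}$. Its transform is nonnegative, and is $\gtrsim2^{|\mathbf j|}$ where $|x_i|\le2^{-j_i}$ for all $i$. Integrating it against $|\hat\lambda|^2$ proves the second inequality in (11).

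Define the *level* of a frequency $\zeta$ as the least $|\mathbf j|$ with $\zeta\in\mathcal R_{\mathbf j}$. At level $l$ we have $w\asymp4^l$. The frequencies of level at most $l$ form the union of the $\mathcal R_{\mathbf j}$ with $|\mathbf j|=l$.

Let $U_l$ be the integral of $|\hat\lambda|^2$ over this union, with $U_{-1}=0$. By (11), $U_l\lesssim2^lG_l$. The same bound holds with $\psi\lambda$ in place of $\lambda$.

(i) For $l\ge J$, each index of sum $l$ dominates an index of sum $J$. Each index of sum $J$ is dominated by at most $(l-J+1)^{d-1}$ indices of sum $l$. Since $p_{\mathbf j}$ is decreasing in $\mathbf j$, we get $G_l\le(l-J+1)^{d-1}G_J$. By (10),
$$
\Omega_t^2\lesssim\sum_{l\ge J}4^{-l}\,2^lG_l\lesssim2^{-J}G_J .
$$
For the lower bound, (10) gives $\omega_t^2\gtrsim4^{-J}U_J$. A frequency of level $l\le J$ lies in at most $(J-l+1)^{d-1}$ of the boxes with $|\mathbf j|=J$. Summing the second inequality of (11) gives
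$$
2^JG_J\le C\sum_{l\le J}(J-l+1)^{d-1}(U_l-U_{l-1}).\tag{12}
$$
The right side is at most $C(J+1)^{d-1}U_J$, which proves (i).

(ii) Split (12) at $l=J-K$, and use $U_l\lesssim2^lG_l$ for the lower levels:
$$
2^JG_J\le CK^{d-1}U_J+C'\sum_{l\le J-K}(J-l+1)^{d-1}2^lG_l .
$$
By (9), $2^lG_l\lesssim2^{-(1-\tau)(J-l)}2^JG_J$. Because $\tau<1$, a large constant $K$ makes the last term at most half of the left side. Hence $U_J\gtrsim2^JG_J$, and
$$
\omega_t^2\asymp\Omega_t^2\asymp2^{-(1+\tau)J}(J+1)^{m-1}\qquad\text{for }t=4^J .
$$
Other values of $t$ follow, since a bounded change in $t$ costs only a constant factor.

(iii) Let $y_i=\lfloor\log_2(1/|Z_i-\tilde Z_i|)\rfloor\in\{0,1,\dots,\infty\}$ and $Y=\sum_iy_i$. Then $G_J$ is the expected number of indices $\mathbf j\le(y_1,\dots,y_d)$ with $|\mathbf j|=J$.

This number is zero if $Y<J$. Otherwise it lies between $1$ and $\min\{J+1,\,Y-J+1\}^{d-1}$. Moreover,
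$$
\Phi_\pi(2^{-l-d})\le\Pr(Y\ge l)\le\Phi_\pi(2^{-l}),
$$
and $Y<\infty$ almost surely when $\Phi_\pi(0)=0$. Taking expectations gives the three inequalities. ∎
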